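# Sharp Thresholds for Counting Motifs in Ultra-Large Gaussian Graphical Models with Weak Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graph can be recovered only when its links are strong enough, but often only a summary of the graph is wanted. We find the exact link strength at which local summaries become estimable. We consider $n$ observations on $p$ nodes with $(\log p)^3=o(n)$, bounded degrees, bounded spectrum and bounded absolute row sums of the covariance matrix. The weak links have a common absolute partial correlation $\{2r(\log p)/n\}^{1/2}$. The model also allows unknown links of much larger strength and perturbations of negligible size. For every connected graph $H$, the number per node of weak copies of $H$ spanning no strong link is consistently estimable if $r>r^*(H)$, and is not if $r<r^*(H)$. Here $r^*(H)$ solves an explicit optimization over random partitions of $H$. Without strong links, the threshold is $1/6$ for triangles, $1/4$ for the variance of the degrees, and $(\sqrt{K+1}-1)/(\sqrt{K+1}+1)$ for the degree distribution with degrees at most $K\ge3$. These three values are also sharp for exactly sparse precision matrices. Every $r^*(H)$ is below $1$, the threshold for recovering the graph with $o(p)$ errors. For weak links of unequal strengths we determine the thresholds within a factor of two.

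*MSC subject classifications.* Primary 62H22, 62C20; secondary 62H12.

*Key words and phrases.* Gaussian graphical model, innovated transformation, network motif, degree distribution, phase transition.

## 1. Introduction

A graphical model is often fitted in order to describe a network as a whole. One asks how unequal the degrees are, whether the neighbors of a node tend to be linked, or how many nodes are isolated. The usual practice is to estimate the graph and compute these quantities from the estimate. When the links are weak, however, the estimate either misses most of them or consists mostly of false ones. It is then unclear which features of the network the data determine.

The relevant theory falls into two groups. The first concerns recovery. Meinshausen and Bühlmann (2006), Ren et al. (2015) and Fan and Lv (2016), among many others, recover the graph under a minimum strength condition. For bounded degrees, the last two require every link to exceed a large multiple of $\{(\log p)/n\}^{1/2}$. The second group concerns inference on the graph as a whole. Neykov, Lu and Liu (2019) show that the same order of strength is needed to test properties such as connectivity and the presence of a triangle. Das and Dickhaus (2026) estimate the proportion of links. These results do not say whether the shape of a network is easier to learn than the network itself.

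In this paper we answer this question for all local statistics of bounded-degree graphs whose weak links have a common strength $\{2r(\log p)/n\}^{1/2}$. Each connected motif $H$ has its own sharp threshold $r^*(H)$, given in (2) below. The threshold of a local statistic is the largest threshold among the motifs in its expansion. The thresholds lie in $[0,1)$ and accumulate at the recovery threshold $r=1$. Thus the features of a network become visible through infinitely many phase transitions before the network can be reconstructed. To our knowledge, no sharp threshold was known in this model for any motif with more than one link.

Our procedure starts from the observation of Fan and Lv (2016) that the innovated vector $\Omega\mathbf x$ has covariance matrix $\Omega$. After an estimated innovated transformation, each weak link occupies a single entry of a nearly sparse covariance matrix, even when strong links are present. We count motifs by estimating a polynomial in these entries without bias. For the matching lower bound, we hide copies of a motif among independent copies of all its pieces. For a general motif this construction uses negligible nonzero entries of $\Omega$. For stars and cliques it does not.

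Section 2 presents the model and the procedure, and Section 3 states the main results. Section 4 gives applications, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Innovated motif estimation in ultra-large Gaussian graphical models

### 2.1. Model setting

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(\mathbf 0,\Sigma)$ vectors in $\mathbb R^p$. Write $\Omega=(\omega_{jk})=\Sigma^{-1}$, and let $\varrho_{jk}=-\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$ be the partial correlations. Put
$$L=(2\log p)^{1/2},\qquad \lambda=L/\sqrt n,\qquad \rho=\sqrt r\,\lambda .$$
There are two unknown graphs on the nodes. The graph $S$ of *strong links* has $|\varrho_{jk}|\ge b\lambda$, where $b\to\infty$ slowly. The graph $G$ of *weak links* has $|\varrho_{jk}|\approx\rho$, with arbitrary signs. Both have degrees at most $K$, and all other partial correlations are negligible. Section 3.1 makes this precise. Existing methods recover $S$, so our interest is in $G$.

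A *motif* is a fixed connected graph $H=(V,E)$ with $v\ge2$ vertices and degrees at most $K$. An injective map $\phi:V\to\{1,\dots,p\}$ is *admissible* if no two nodes of its image are joined in $S$. The density of $H$ is
$$\theta_H=p^{-1}\#\{\phi\text{ admissible}:\ \phi(e)\in G\text{ for all }e\in E\}.\tag{1}$$
If $S$ is empty, this is the number of labeled copies of $H$ per node. We write $\theta_{\rm link}$ when $H$ is a single link.

### 2.2. The threshold of a motif

Let $\pi$ be a random partition of $V$ with $|\pi|$ parts. Let $y_e$ be the probability that $\pi$ separates the endpoints of $e$. Define
$$r^*(H)=\max\frac{\mathbb E|\pi|-2}{\sum_{e\in E}y_e(1+y_e)},\tag{2}$$
where the maximum is over all laws of $\pi$ with a positive denominator. A single link has $r^*=0$, and every other motif has $r^*>0$.

Partitions arise because a set of nodes that looks like a copy of $H$ may consist of $|\pi|$ unrelated pieces joined by noise. There are of order $p^{|\pi|}$ such sets, and the true copies must be counted against all of these backgrounds at once.

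For a fixed partition, let $e(\pi)$ be the number of edges between different parts. Put
$$\bar r(H)=\max_{|\pi|\ge2}\frac{|\pi|-2}{e(\pi)}.$$

**Proposition 1.** *The maximum in (2) is attained, and*
$$r^*(H)\le\bar r(H)\le\min\{2r^*(H),\,(v-2)/(v-1)\}.$$
*Suppose that $e(\pi)\ge|E|(|\pi|-1)/(v-1)$ for every partition, as holds for trees, cycles and cliques. Then*
$$r^*(H)=\begin{cases}(v-2)/(2|E|),&v\le4,\\ (\sqrt v-1)^2/|E|,&v\ge4.\end{cases}\tag{3}$$

Formula (3) does not hold for all motifs. For a clique on five vertices with two pendant edges, the partition that detaches the two leaves gives $r^*\ge1/4>(\sqrt7-1)^2/12$.

### 2.3. Estimation procedure

We need two ingredients. First, let $D=\lceil(\log p)^{3/2}\rceil$ and $q(x)=\{1-x^2/(2D)\}^D$. For a level $t>0$ define
$$g_t(x)=(2\pi)^{-1/2}\int_0^x\{q(s-tL)-q(s+tL)\}\,ds.\tag{4}$$
This is an even polynomial that vanishes at zero. It imitates the power minus the size of a two-sided Gaussian test with critical value $tL$.

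Second, let $\xi_1,\dots,\xi_m$ be i.i.d. random vectors. A polynomial $\Phi$ of degree at most $m$ in their mean has an unbiased U-statistic $\mathcal U\Phi$. The map $\mathcal U$ is linear. It sends a product $\ell_1\cdots\ell_a$ of affine functions to the average of $\ell_1(\xi_{i_1})\cdots\ell_a(\xi_{i_a})$ over distinct indices.

The procedure has three steps.

a) (*Innovated transformation*) Apply the estimator of Ren et al. (2015) to $\lceil n/b\rceil$ observations. Set to zero its off-diagonal entries of magnitude below $b^{3/4}\lambda$. Call the result $\widehat\Omega$ and its graph $\widehat S$. Transform the remaining $m$ observations to
$$\widehat{\mathbf x}_i=(\operatorname{diag}\widehat\Omega)^{-1/2}\,\widehat\Omega\,\mathbf x_i .$$
Let $\mathbf C=(c_{jk})$ be their covariance matrix given $\widehat\Omega$.

b) (*Motif statistic*) The vectors $\xi_i=(\widehat x_{ij}\widehat x_{ik})_{j<k}$ have mean $(c_{jk})_{j<k}$. For levels $\mathbf t=(t_e)_{e\in E}$ compute
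$$T_H(\mathbf t)=p^{-1}\,\mathcal U\Big[\sum_{\phi}\prod_{e\in E}g_{t_e}\big(\sqrt m\,c_{\phi(e)}\big)\Big],\tag{5}$$
where the sum is over maps admissible for $\widehat S$. Write $T_{\rm link}(t)$ for a single link.

c) (*Normalization*) For $v\ge3$, take $(y_e)$ from a maximizer of (2), and set
$$t_e=(1+y_e)\sqrt{r^*(H)},\qquad t_0=\tfrac12\sqrt{r^*(H)}.\tag{6}$$
The estimator is
$$\widehat\theta_H=T_H(\mathbf t)\prod_{e\in E}\frac{T_{\rm link}(t_0)}{T_{\rm link}(t_e)},\tag{7}$$
truncated to $[0,K^vT_{\rm link}(t_0)_+]$ and set to zero if undefined. For a single link, use $T_{\rm link}(t_0)$ with any fixed $0<t_0<\sqrt r$.

For $v\ge3$ the levels depend only on $H$, so the link strength need not be known.

### 2.4. Comparisons with existing methods

Step a) is a sample-split version of the estimated oracle empirical matrix of Fan and Lv (2016). Hall and Jin (2010) used the innovated transformation for detecting sparse means.

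The calibration by $r$ is that of Ingster (1997) and Donoho and Jin (2004); see Cai, Jin and Low (2007) for estimating a proportion of signals. Formula (3) is what their detection boundary would give for $p$ signals among $p^v$ independent tests. Here the tests share links, and the proper pieces of $H$ are nuisance signals. Formula (2) accounts for both effects.

Products of centered link statistics appear in the signed triangles of Bubeck et al. (2016) and in the subgraph density estimators of Chang, Kolaczyk and Yao (2022). Unbiased estimation of an approximating polynomial is a standard device; see Cai and Low (2011). For independently observed edges, Elimelech and Huleihel (2025) study detection of a planted graph against pure noise, and Hou and Liu (2026) study recovery. Skeja et al. (2026) obtain sharp thresholds for distinguishing two planted models by low-degree polynomials. Our lower bound also compares two planted models, and it applies to all estimators.

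Hiding one record among exchangeable records is the idea of the privacy blanket of Balle et al. (2019). Han and Niles-Weed (2024) apply the decomposition of Hoeffding (1948) to permutation mixtures. The new step in our argument is Lemma 4, which bounds a single Hoeffding component under every partition of the motif.

### 2.5. Computation

Write $(m)_a=m(m-1)\cdots(m-a+1)$. The U-statistic of $\prod_ec_{\phi(e)}^{a_e}$ equals $\prod_ea_e!/(m)_{\sum a_e}$ times the coefficient of $\prod_es_e^{a_e}$ in $\prod_{i=1}^m(1+\sum_es_e\xi_{i,\phi(e)})$. Multiplying these factors one at a time gives (5) in $O(p^vnD^{|E|})$ arithmetic operations. The cost is polynomial for each fixed motif.

## 3. Asymptotic optimality of innovated motif estimation

### 3.1. Technical conditions

For a symmetric matrix, $\|\cdot\|_1$ denotes the largest absolute row sum and $\|\cdot\|$ the spectral norm.

**Condition 1.** The constants $K\ge2$, $M>1$ and $0<r\le r'$ are fixed, $p\to\infty$, $b\to\infty$, and $b^2(\log p)^3=o(n)$.

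**Condition 2.** The eigenvalues of $\Omega$ lie in $[M^{-1},M]$, and $\|\Sigma\|_1\le M$. The graphs $S$ and $G$ have no common link and have degrees at most $K$. On $S$ we have $|\varrho_{jk}|\ge b\lambda$. There are numbers $\rho_{jk}=\rho_{kj}$, lying in $[\sqrt r\lambda,\sqrt{r'}\lambda]$ on $G$ and equal to zero off $G$, such that
$$\max_j\sum_{k\ne j:\ \{j,k\}\notin S}\big||\varrho_{jk}|-\rho_{jk}\big|\le b\lambda^2.\tag{8}$$

A suitable $b$ exists whenever $(\log p)^3=o(n)$, so $p$ may grow exponentially in a power of $n$. The tolerance in (8) is $o(n^{-1/2})$, which is below the sampling error of a single entry.

Let $\mathcal G(r,r')$ be the class defined by Condition 2, and put $\mathcal G(r)=\mathcal G(r,r)$. Let $\mathcal G_1(r)\subset\mathcal G(r)$ be the subclass without strong links. Let $\mathcal G_0(r)\subset\mathcal G_1(r)$ be the *exactly sparse* subclass, in which the off-diagonal support of $\Omega$ is $G$.

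An estimator is *consistent* over a class if its error tends to zero in probability, uniformly over the class. A statistic $\theta$ is *not estimable* over a class if, for some $c>0$,
$$\liminf_{p\to\infty}\ \inf_{\widehat\theta}\ \sup_\Omega\ \mathbb P(|\widehat\theta-\theta|\ge c)\ge1/2 .$$

### 3.2. Main results

**Theorem 1.** *Assume Condition 1. For every motif $H$ and every $r>r^*(H)$, the estimator $\widehat\theta_H$ is consistent for $\theta_H$ over $\mathcal G(r)$.*

The converse applies to a wider family of statistics. Call $\theta=\Theta(G)/p$ *additive* if $\Theta$ is a graph invariant that adds over disjoint unions. Define its coefficient at $H$ by
$$\Delta_H\theta=\sum_{F\subseteq E}(-1)^{|E\setminus F|}\,\Theta\big((V,F)\big).\tag{9}$$
If $\Theta$ counts labeled copies of a motif $H'$, a copy contributes to (9) only when it uses every edge of $H$. Hence $\Delta_H\theta_{H'}\ne0$ exactly when $H'$ is isomorphic to $H$.

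**Theorem 2.** *Assume Condition 1. Let $H$ be a motif with $r<r^*(H)$. Let $\theta$ be additive with $\Delta_H\theta\ne0$, for example $\theta=\theta_H$.*

a) (*General motifs*) *The statistic $\theta$ is not estimable over $\mathcal G_1(r)$.*

b) (*Exact sparsity*) *It is not estimable over $\mathcal G_0(r)$ if $H$ is a star or a clique. The same holds for every $H$ if $p(\log p)^2=o(n)$.*

Together the two theorems show that $r^*(H)$ is the sharp threshold. They also show that the unknown strong links and the unknown value of $r$ do not raise it.

### 3.3. Links of unequal strengths

Under a minimum strength condition, a common level below the weakest link makes normalization unnecessary.

**Theorem 3.** *Assume Condition 1. If $t>0$ and $\bar r(H)<t^2<r$, then $T_H(t,\dots,t)$ is consistent for $\theta_H$ over $\mathcal G(r,r')$. If $r<r^*(H)$, then $\theta_H$ is not estimable over this class.*

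By Proposition 1, the two bounds are within a factor of two, and both are below $1$.

## 4. Applications of innovated motif estimation

In this section we assume Condition 1 and that there are no strong links.

### 4.1. Local statistics

A *local statistic* is the average over nodes of a function of the unlabeled rooted neighborhood of a fixed radius. Such a statistic is additive, and only finitely many motifs have $\Delta_H\theta\ne0$.

**Corollary 1.** *For a nonconstant local statistic $\theta$, let*
$$r^*(\theta)=\max\{r^*(H):\Delta_H\theta\ne0\}.$$
*Over $\mathcal G_1(r)$, the statistic has a consistent estimator if $r>r^*(\theta)$ and is not estimable if $r<r^*(\theta)$. The following thresholds are sharp over both $\mathcal G_1(r)$ and $\mathcal G_0(r)$.*

| Statistic | Threshold for $r$ |
|---|---|
| Mean degree | $0$ |
| Triangles per node | $1/6$ |
| Cliques of size $v$ per node, $4\le v\le K+1$ | $(\sqrt v-1)^2/\binom v2$ |
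| Variance of the degrees | $1/4$ |
| Degree moment of order $d$, $3\le d\le K$ | $(\sqrt{d+1}-1)/(\sqrt{d+1}+1)$ |
| Proportion of nodes of a given degree in $\{0,\dots,K\}$, $K\ge3$ | $(\sqrt{K+1}-1)/(\sqrt{K+1}+1)$ |

A motif can therefore be easier to count than its own subgraphs. For $1/6<r<1/4$ one can count the triangles but not the paths of length two.

### 4.2. Connected components and graph recovery

**Corollary 2.** *Consider the class $\mathcal G_1(r)$.*

a) *The number of connected components per node has a consistent estimator if and only if $r\ge1$.*

b) *The graph can be estimated with $o_P(p)$ false or missed links, uniformly over the class, if $r>1$. This is impossible if $r<1$.*

Each local statistic is thus strictly easier to estimate than the graph, whereas the number of components has the same threshold as the graph.

## 5. Discussions

We have found the sharp thresholds for local statistics when the weak links have a common strength. Three questions remain open. The first is the behavior at $r=r^*(H)$. The second is the exact threshold for unequal strengths, which Theorem 3 only brackets. The third concerns exactly sparse models with $p$ large relative to $n$. A path of weak links then induces a small marginal correlation that cannot be confused with a perturbation. This might make some motifs other than stars and cliques easier to count. It would also be useful to allow growing degrees. Our results are asymptotic, and we have not studied the procedure numerically.

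## Appendix A. Proofs of main results

Lemmas 1–4 are stated and proved in Appendix B. Constants $C$ may depend on $H,K,M,r,r'$ and the levels. For $F\subseteq E$, let $k(F)$ be the number of components of $(V,F)$, including isolated vertices. Adjacency matrices are written $\mathbf A_G$ and $\mathbf A_F$.

### A.1. Proof of Theorem 1

We condition on the first subsample and work on the event of Lemma 1. For pairs outside $S$ put $\mu_{jk}=\sqrt m\,c_{jk}$. Lemma 1 and Condition 1 give
$$\max_j\sum_{k}\big||\mu_{jk}|-\sqrt m\,\rho_{jk}\big|=O(\sqrt n\,b\lambda^2)=o(1/L).\tag{10}$$

Parts 1 and 2 treat any motif and any fixed positive levels, in either of two settings:

- (i) $r'=r$, with $\gamma_e=g_{t_e}(\sqrt m\rho)$;
- (ii) $r'\ge r$ and all $t_e<\sqrt r$, with $\gamma_e=1$.

Put $d_e=(t_e-\sqrt r)_+$. Since $m/n\to1$, Lemma 2 gives $\gamma_e=p^{-d_e^2+o(1)}$ and $\gamma_e\le1$. We will show that if
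$$k(F)-2+\sum_{e\in F}d_e^2+\sum_{e\notin F}(2d_e^2-t_e^2)<0\quad\text{for all }F\subseteq E,\tag{11}$$
then, uniformly over the class,
$$T_H(\mathbf t)\Big/\prod_e\gamma_e=\theta_H+o_P(1).\tag{12}$$

We use one summation bound repeatedly. Let $\mathbf B_e$ be symmetric matrices, and fix the values of $\phi$ on a nonempty subset of $V$. Then
$$\sum_\phi\prod_{e}|(\mathbf B_e)_{\phi(e)}|\le\prod_e\|\mathbf B_e\|_1.\tag{13}$$
Edges with both endpoints fixed may be omitted from both products. To prove (13), choose a spanning forest of $H$ rooted in the fixed set. Bound the factors outside the forest by their maxima, and sum over the free vertices starting from the leaves.

*Part 1. The mean.* Consider the matrix with entries $g_{t_e}(\mu_{jk})$, set to zero on $S$ and on the diagonal. By (10) and Lemma 2(a), its entries on $G$ equal $\gamma_e\{1+o(1)\}$. By (10) and Lemma 2(b), its other entries have absolute row sums $o(p^{-t_e^2})=o(\gamma_e)$.

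The matrix therefore equals $\gamma_e(\mathbf A_G+\mathbf R_e)$ with $\|\mathbf R_e\|_1\to0$. Expand the product in (5). By (13), the terms containing some $\mathbf R_e$ are negligible, so
$$\mathbb E\,T_H(\mathbf t)=\{\theta_H+o(1)\}\prod_e\gamma_e.\tag{14}$$

*Part 2. The variance.* We first remove the strong links. Mark each node independently with probability $1/2$. Let $J$ be the set of marked nodes that have no marked neighbor in $S$. An admissible $\phi$ has its image in $J$ with probability at least $2^{-v(K+1)}$. Let $w_\phi$ be the indicator of this event divided by its probability, and put
$$\Phi_J(\mu)=\sum_\phi w_\phi\prod_eg_{t_e}(\mu_{\phi(e)}).$$
Then $pT_H(\mathbf t)$ is the average over $J$ of the U-statistics of $\Phi_J$. By convexity, it suffices to bound their variances uniformly in $J$.

The set $J$ spans no strong link, so Lemma 1 gives $\|\mathbf C_{JJ}\|\le1+C\sqrt b\lambda$. Let $\mathbf B$ be symmetric with zero diagonal and indexed by $J$. Then
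$$\operatorname{var}\Big(\sum_{j<k}B_{jk}\xi_{1,jk}\Big)=\tfrac12\operatorname{tr}\{(\mathbf B\mathbf C_{JJ})^2\}\le\|\mathbf C_{JJ}\|^2\sum_{j<k}B_{jk}^2 .$$
The degree of $\Phi_J$ is $O(D)$, and $D\sqrt b\lambda+D^2/m=o(\log p)$. Hence Lemma 3 bounds the variance by
$$p^{o(1)}\,\mathbb E|\Phi_J(\mu+\zeta)-\Phi_J(\mu)|^2,\tag{15}$$
where the $\zeta_{jk}$ are independent standard complex Gaussian variables.

The variables $\eta_{e,jk}=g_{t_e}(\mu_{jk}+\zeta_{jk})-g_{t_e}(\mu_{jk})$ have mean zero and are independent across pairs $\{j,k\}$. The difference in (15) is the sum, over nonempty $A\subseteq E$, of
$$\Psi_A=\sum_\phi w_\phi\prod_{e\in A}\eta_{e,\phi(e)}\prod_{e\notin A}g_{t_e}(\mu_{\phi(e)})=\sum_\psi a_\psi\prod_{e\in A}\eta_{e,\psi(e)} .$$
Here $\psi$ is the restriction of $\phi$ to the endpoints of the edges in $A$.

Two products in the last sum are orthogonal unless $\psi(A)=\psi'(A)$, and each $\psi$ has at most $v!$ such partners. Also $|a_\psi|\le C$ by (13), so $a_\psi^2\le C|a_\psi|$. It follows that
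$$\mathbb E|\Psi_A|^2\le C\sum_\phi\prod_{e\in A}\mathbb E|\eta_{e,\phi(e)}|^2\prod_{e\notin A}|g_{t_e}(\mu_{\phi(e)})| .$$
By Lemma 2, the factor belonging to any edge $e$ is at most
$$p^{o(1)}\big(p^{-t_e^2}+p^{-d_e^2}\,1\{\phi(e)\in G\}\big).$$
At most $Cp^{k(F)}$ maps send all edges of $F$ into $G$. Expanding the product gives
$$\operatorname{var}\{pT_H(\mathbf t)\}\le\max_{F\subseteq E}\ p^{\,k(F)-\sum_{e\in F}d_e^2-\sum_{e\notin F}t_e^2+o(1)}.$$
After division by $(p\prod_e\gamma_e)^2$, the exponent becomes the left side of (11), up to $o(1)$. Together with (14), this proves (12).

*Part 3. The levels.* Let $v\ge3$ and write $r^*=r^*(H)$. As a function of the law of $\pi$, the quantity
$$r^*\sum_ey_e(1+y_e)-\mathbb E|\pi|+2$$
is nonnegative, and it vanishes at the maximizer used in (6). Its derivative there toward the point mass at any partition $\pi_0$ is therefore nonnegative:
$$r^*\sum_e(1+2y_e)\big(1\{\pi_0\text{ cuts }e\}-y_e\big)-|\pi_0|+\mathbb E|\pi|\ge0 .$$
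Substitute $\mathbb E|\pi|=2+r^*\sum_ey_e(1+y_e)$. Take $\pi_0$ to be the partition into the components of $(V,F)$, which cuts no edge of $F$. We obtain
$$k(F)-2+r^*\sum_{e\in E}y_e^2-r^*\sum_{e\notin F}(1+2y_e)\le0 .$$
At $r=r^*$ we have $d_e=y_e\sqrt{r^*}$, and this expression is the left side of (11). For $r>r^*$ no $d_e$ is larger, and at least one is strictly smaller because some $y_e>0$. Thus (11) holds.

*Part 4. Normalization.* For a single link with level $t_e$, condition (11) reads $2d_e^2<t_e^2$ and $d_e^2<1$. The first inequality holds because $y_e\le1$ gives $d_e\le t_e/2$. The second follows from (11) for $H$ with $F=E$. Both are immediate at level $t_0$, where setting (ii) applies. By (12),
$$T_{\rm link}(t_e)/\gamma_e=\theta_{\rm link}+o_P(1),\qquad T_{\rm link}(t_0)=\theta_{\rm link}+o_P(1).$$
The second relation also settles the case $v=2$.

Take any sequence of models, and pass to a subsequence along which $\theta_{\rm link}$ converges. Note that $0\le\theta_H\le K^v\theta_{\rm link}$. If the limit is positive, the factors $\gamma_e$ cancel in (7), and the truncation preserves consistency. If the limit is zero, both $\theta_H$ and the truncated estimator tend to zero. This proves uniform consistency. ∎

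### A.2. Proof of Theorem 2

Since $0<r<r^*(H)$, we have $v\ge3$ and $|E|\ge2$.

We need a Gaussian integral. Let $P_i$ be the density of $n$ independent $N(\mathbf 0,\mathbf I+\mathbf B_i)$ vectors of fixed dimension, where $\max_i\|\mathbf B_i\|\le\delta\to0$. Let $a_i$ be fixed real numbers with sum one. Then
$$\begin{aligned}\log\int\prod_iP_i^{a_i}&=-\frac n2\Big[\sum_ia_i\log\det(\mathbf I+\mathbf B_i)+\log\det\sum_ia_i(\mathbf I+\mathbf B_i)^{-1}\Big]\\&=\frac n4\Big[\operatorname{tr}\Big\{\Big(\sum_ia_i\mathbf B_i\Big)^2\Big\}-\sum_ia_i\operatorname{tr}(\mathbf B_i^2)\Big]+O(n\delta^3).\end{aligned}\tag{16}$$

*Part 1. Two priors.* For each $F\subseteq E$ we choose a correlation matrix $\Sigma_F$ on $V$. Its off-diagonal entries equal $\rho$ on $F$ and are $O(\rho^2)$ elsewhere, and $\Sigma_\emptyset=\mathbf I$.

For part a), take $\Sigma_F=\mathbf I+\rho\mathbf A_F$.

For part b), take the covariance selection matrix of Dempster (1972), whose inverse has off-diagonal support $F$. To construct it, consider symmetric $\mathbf B$ supported on $F$ and the diagonal. The map from $\mathbf B$ to the same entries of $(\mathbf I-\mathbf B)^{-1}-\mathbf I$ has identity derivative at zero. The inverse function theorem yields $\Sigma_F=(\mathbf I-\mathbf B)^{-1}$ with $\mathbf B=\rho\mathbf A_F+O(\rho^2)$. For a star, this is the model in which each attached leaf equals $\rho$ times the center plus independent noise.

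Let $P_F$ denote the law, and the density, of an $n\times v$ matrix with independent $N(\mathbf 0,\Sigma_F)$ rows. Put $N=\lfloor p/(3v)\rfloor$. Build a block diagonal covariance matrix as follows, drawing all types $F$ independently.

- There are $N$ *cover* blocks, with $F$ uniform over all subsets of $E$.
- There are $N$ *signal* blocks. Under the first prior, $F$ is uniform subject to $|E\setminus F|$ being even. Under the second, it is uniform subject to $|E\setminus F|$ being odd.
- The remaining nodes, at least $p/3$ of them, are isolated with unit variance.

Finally, permute the nodes uniformly at random. For large $p$, both priors are supported on $\mathcal G_1(r)$ in part a), and on $\mathcal G_0(r)$ in part b).

The two prior means of $\theta$ differ by $(N/p)2^{1-|E|}\Delta_H\theta$, which is bounded away from zero. The prior variances are $O(1/p)$. It therefore suffices to prove that the total variation distance between the two laws of the data tends to zero.

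*Part 2. Changing one block.* Because the nodes are permuted, it suffices to compare expectations of functions $f$ that are symmetric in the data columns and bounded by one. Change the signal blocks from one prior to the other, one at a time. At each step, condition on the other signal blocks and on all but $v^2-v$ of the isolated columns.

Let $\bar f(x)$ be the expectation of $f$ over the cover blocks and these $v^2-v$ columns, when the changing block has data $x=(x_j)_{j\in V}$. The step changes the expectation by $2^{1-|E|}\int\bar f\,d\nu$ up to sign, where
$$\nu=\sum_{F\subseteq E}(-1)^{|E\setminus F|}P_F .$$

For $W\subseteq V$, let $\bar f_W$ be the average of $\bar f$ when the columns outside $W$ are replaced by independent $N(\mathbf 0,\mathbf I_n)$ columns. Put
$$u_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\bar f_W,\qquad\text{so that}\qquad\bar f=\sum_{U\subseteq V}u_U.\tag{17}$$
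There are $N\le p$ steps. We must therefore show, uniformly in $f$, that
$$\int u_U\,d\nu=o(1/p)\quad\text{for every }U\subseteq V.\tag{18}$$

*Part 3. Interpolation between partitions.* Fix $F$ and a nonempty $U$, and let $P$ be the marginal of $P_F$ on $U$. For a partition $\pi$ of $U$, let $Q_\pi$ be the product of the marginals of $P$ on its parts. Lemma 4 gives
$$\int u_U^2\,Q_\pi\le p^{-|\pi|+o(1)}.$$

Let $(w_\pi)$ be a law on partitions of $U$, with cut probabilities $y_e$. The Cauchy–Schwarz and Hölder inequalities give
$$\Big(\int|u_U|\,P\Big)^2\le\prod_\pi\Big(\int u_U^2\,Q_\pi\Big)^{w_\pi}\cdot\int P^2\prod_\pi Q_\pi^{-w_\pi}.$$
Apply (16) to the last integral. An edge $e\in F$ inside $U$ contributes
$$\tfrac12n\rho^2\{(1+y_e)^2-(1+y_e)\}=r\,y_e(1+y_e)\log p$$
to its logarithm. All other contributions are $O(n\rho^3)=o(1)$. Hence
$$\Big(\int|u_U|\,dP_F\Big)^2\le p^{-\mathbb E|\pi|+r\sum_{e\in E,\,e\subseteq U}y_e(1+y_e)+o(1)}.\tag{19}$$

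For $U=V$, use a maximizer of (2). Since $r<r^*(H)$, the exponent in (19) is below $-2$ by a fixed amount. This gives (18) for $U=V$.

Now let $U\ne V$ in part a). Some edge $e$ has an endpoint outside $U$. The marginal of $P_F$ on $U$ does not depend on whether $e\in F$, so $\int u_U\,d\nu=0$. This proves part a).

*Part 4. Exact sparsity.* We verify (18) for $U\ne V$ with the covariance selection matrices. If $|U|\le1$, the marginal does not depend on $F$, and the integral is zero.

Let $|U|=2$. The sets $F$ that contain the pair $U$, if any, have the same marginal on $U$. Their signs cancel because $|E|\ge2$. For every other $F$, the correlation $a$ on $U$ is $O(\rho^2)$. The chi-square divergence of this marginal from the standard Gaussian law is $(1-a^2)^{-n}-1=O(n\rho^4)=o(1)$. Under the standard Gaussian law, $u_U$ has mean zero and, by Lemma 4, second moment $O(p^{-2})$. The Cauchy–Schwarz inequality gives (18).

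Let $3\le|U|<v$. If $H$ is a clique, then $U$ spans a smaller clique. By (3), the clique threshold is $1/6$ for three and four vertices and decreases thereafter. Thus $r$ is below the threshold of the smaller clique, and (19) gives (18).

If $H$ is a star and $U$ omits a leaf, the marginal on $U$ does not depend on that leaf's edge, so the integral is zero. Otherwise $U$ is the set of all leaves and spans no edge. Then (19), with the partition into singletons, gives the bound $p^{-3+o(1)}$. This proves part b) for stars and cliques.

Finally, fix the block types and the permutation. The Kullback–Leibler divergence between the models of parts a) and b) is $O(np\rho^4)$. It tends to zero if $p(\log p)^2=o(n)$, so in that case the conclusion of part a) transfers to every $H$. ∎

### A.3. Proof of Theorem 3

Use setting (ii) of Section A.1, where all $d_e=0$. Condition (11) becomes $k(F)-2<t^2|E\setminus F|$. This is clear if $k(F)=1$. Otherwise, let $\pi$ be the partition into the components of $(V,F)$. Then
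$$k(F)-2\le\bar r(H)\,e(\pi)<t^2|E\setminus F| .$$
So (12) proves consistency. The lower bound follows from Theorem 2, because $\mathcal G_1(r)\subset\mathcal G(r,r')$. ∎

### A.4. Proof of Proposition 1

Connectedness gives $e(\pi)\ge|\pi|-1$. The denominator in (2) is therefore at least one on the nonempty compact set of laws with $\mathbb E|\pi|\ge2$. Hence the maximum is attained. The same inequality gives $\bar r\le(v-2)/(v-1)$.

Deterministic partitions in (2) give $r^*\ge\bar r/2$. Averaging the inequality $|\pi|-2\le\bar r\,e(\pi)$ gives $r^*\le\bar r$.

Under the stated hypothesis, put $y=|E|^{-1}\sum_ey_e$. Then $\mathbb E|\pi|-1\le(v-1)y$. By Jensen's inequality, a nonnegative ratio in (2) is at most
$$\frac{(v-1)y-1}{|E|\,y(1+y)}.$$
Equality holds when $\pi$ consists of singletons with probability $y$ and has one part otherwise. The maximum over $y\in(0,1]$ is at $y=\min\{1,(\sqrt v-1)^{-1}\}$, which gives (3).

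Finally, a partition with $k\ge2$ parts cuts at least $k-1$ edges of a tree, $k$ edges of a cycle, and $(k-1)(2v-k)/2$ edges of a clique. Each of these bounds implies the hypothesis. ∎

### A.5. Proofs of Corollaries 1 and 2

Expand the contribution of a node to a local statistic by inclusion–exclusion over sets of links. A nonempty set has coefficient zero unless it is connected, touches the node, and lies within the given radius. Indeed, otherwise it contains a link whose presence never matters in any of its subsets.

Thus $\theta$ is a constant plus a finite linear combination of motif densities. By the remark after (9), $\theta_H$ occurs exactly when $\Delta_H\theta\ne0$. Theorems 1 and 2 now give the first claim of Corollary 1.

The density of the star with $d$ leaves is the $d$th factorial moment of the degrees. By (3), its threshold increases with $d$. The indicator of a point of $\{0,\dots,K\}$ is a polynomial of degree exactly $K$. The variance and the second moment have the same threshold, because the mean is always estimable. The table follows from (3) and Theorem 2(b).

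For Corollary 2(a), components with more than $\ell$ nodes contribute at most $1/\ell$ per node. The number of the other components per node is a local statistic. It is estimable for $r\ge1$, since every $r^*(H)<1$. Letting $\ell\to\infty$ slowly gives a consistent estimator.

If $r<1$, choose a cycle $H$ with $v\ge4$ and $r<(1-v^{-1/2})^2=r^*(H)$. Here $k(F)=v-|F|+1\{F=E\}$, so (9) equals one. Theorem 2 applies.

Changing one link changes the number of components by at most one. This gives the negative half of Corollary 2(b). For $r>1$, fix $1<t<\sqrt r$ and select the pairs with $|m^{-1}\sum_i\xi_{i,jk}|\ge t\lambda$. The summands are subexponential with variance $1+o(1)$. By Lemma 1 and Chernoff's bound, the expected number of false links is at most $p^{2-t^2+o(1)}=o(p)$. By Chebyshev's inequality, the expected number of missed links is $o(p)$. ∎

## Appendix B. Proofs of technical results

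### B.1. Lemma 1 and its proof

**Lemma 1.** *Under Conditions 1 and 2, with probability tending to one uniformly over the class, $\widehat S=S$ and*
$$\max_j|c_{jj}-1|\le C\sqrt b\lambda,\qquad\max_j\sum_{k\ne j:\ \{j,k\}\notin S}\big||c_{jk}|-\rho_{jk}\big|\le Cb\lambda^2 .$$

*Proof.* We use Theorem 3, display (25), of Ren et al. (2015), with their $\delta=3$. Suppose there are $n_0$ observations, the spectrum lies in $[M^{-1},M]$, and the penalty is $\lambda_0=(1+\varepsilon)\{6(\log p)/n_0\}^{1/2}$ for a fixed $\varepsilon>0$. Suppose also that
$$\max_j\sum_k\min(1,|\omega_{jk}|/\lambda_0)\le s\le c_0n_0/\log p$$
for a small constant $c_0$. Their estimator then has largest entrywise error at most $C\max[s(\log p)/n_0,\{(\log p)/n_0\}^{1/2}]$, with probability tending to one uniformly.

Here $n_0=\lceil n/b\rceil$ and $s=O(1)$, so the error is $O(\sqrt b\lambda)$. The entries of $\Omega$ on $S$ have magnitude at least $b\lambda/M$. Its other off-diagonal entries are $O(\lambda)$. Hence $\widehat S=S$, and $\mathbf Z=\widehat\Omega-\Omega$ satisfies $\|\mathbf Z\|_1=O(\sqrt b\lambda)$. Now
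$$\widehat\Omega\Sigma\widehat\Omega=\Omega+2\mathbf Z+\mathbf Z\Sigma\mathbf Z,\qquad\|\mathbf Z\Sigma\mathbf Z\|_1=O(b\lambda^2).$$
This gives the bound on $c_{jj}$. For a pair outside $S$ we have $Z_{jk}=-\omega_{jk}$, so
$$c_{jk}=\varrho_{jk}\{1+O(\sqrt b\lambda)\}+O\big(|(\mathbf Z\Sigma\mathbf Z)_{jk}|\big).$$
Summing over $k$ and using (8) completes the proof. ∎

### B.2. Lemma 2 and its proof

A standard complex Gaussian variable $\zeta$ has density proportional to $e^{-|z|^2}$. It satisfies $\mathbb E\zeta^a\bar\zeta^{a'}=a!\,1\{a=a'\}$.

**Lemma 2.** *Fix $t>0$ and $0<s_0<s_1$. The following bounds hold uniformly in $x$.*

(a) *If $|x|=sL$ with $s\in[s_0,s_1]$, then*
$$g_t(x)=p^{-(t-s)_+^2+o(1)},\qquad g_t(x)\le1,\qquad|g_t'(x)|\le CLg_t(x).$$
*If $s_0>t$, then $g_t(x)\to1$.*

(b) *If $|x|\le1/L$, then $|g_t(x)|\le C|x|p^{-t^2}$.*

(c) *If $|x|=sL$ with $s\in[0,s_1]$, then $\mathbb E|g_t(x+\zeta)-g_t(x)|^2\le p^{-(t-s)^2+o(1)}$.*

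*Proof.* By evenness, take $x\ge0$. For real $z=O(L)$ we have
$$0<q(z)\le e^{-z^2/2},\qquad q(z)=e^{-z^2/2+O(z^4/D)},\qquad|q'(z)|\le CLq(z),$$
and $z^4/D=o(\log p)$. The first bound gives (b).

For (a), write
$$\sqrt{2\pi}\,g_t(x)=\int_{-tL}^{(s-t)L}q-\int_{tL}^{(s+t)L}q .$$
The first integral is $p^{-(t-s)_+^2+o(1)}$ and is at most $\sqrt{2\pi}$. It tends to $\sqrt{2\pi}$ if $s_0>t$, by dominated convergence. The second is $O(p^{-t^2})$, which is negligible relative to the first. By the bound on $q'/q$, the last interval of length $1/L$ contributes at least $q(x-tL)/(CL)$ to the first integral. Since $0\le g_t'(x)\le q(x-tL)$, the derivative bound follows.

For (c), Taylor expansion gives
$$\mathbb E|g_t(x+\zeta)-g_t(x)|^2=\sum_{a\ge1}\frac{g_t^{(a)}(x)^2}{a!}\le\mathbb E|g_t'(x+\zeta)|^2 .$$
By (4), it suffices to show that $\mathbb E|q(\zeta-z)|^2\le e^{-z^2/2}p^{o(1)}$ for real $z=O(L)$.

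Put $w=\zeta-z$, $\alpha=\operatorname{Re}w$ and $\beta=|w|^2/(2D)$. Then $|1-w^2/(2D)|^2=(1+\beta)^2-2\alpha^2/D$. Consequently
$$\log\{|q(w)|^2e^{-|\zeta|^2}\}\le-2D\{\beta-\log(1+\beta)\}-\frac{2\alpha^2}{(1+\beta)^2}-2\alpha z-z^2 .$$

If $\beta\le1$, use $\beta-\log(1+\beta)\ge\beta^2/4$ and maximize over $\alpha$. The right side is at most
$$-z^2/2+3z^2\beta/2-D\beta^2/2\le-z^2/2+9z^4/(8D),$$
and this region has area $O(D)=p^{o(1)}$.

If $\beta>1$, use $\beta-\log(1+\beta)\ge0.3\beta$ and $|z|=o(\sqrt D)$. The right side is then at most $-|w|^2/4$ for large $p$. This region contributes $O(e^{-D/2})$, which is smaller than every fixed power of $1/p$. ∎

### B.3. Lemma 3 and its proof

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with mean $c$ and covariance matrix $\Gamma$, where $\|\Gamma\|\le1+\delta$ and $\delta\ge0$. Let $\Phi$ be a real polynomial of degree $d\le m/2$. Let $T$ be the U-statistic for $\Phi(\mu)$, where $\mu=\sqrt m\,c$. Then*
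$$\operatorname{var}(T)\le e^{d\delta+d^2/m}\,\mathbb E|\Phi(\mu+\zeta)-\Phi(\mu)|^2,$$
*where $\zeta$ has independent standard complex Gaussian coordinates.*

*Proof.* Apply $\mathcal U$ to the Taylor expansion at the true mean. This gives
$$T-\Phi(\mu)=\sum_{a=1}^d\frac{m^{a/2}}{(m)_a}\sum_{i_1<\dots<i_a}\nabla^a\Phi(\mu)[\xi_{i_1}-c,\dots,\xi_{i_a}-c].$$
The summands are uncorrelated. With $\|\cdot\|_2$ the Euclidean norm of a tensor,
$$\operatorname{var}(T)\le\sum_{a=1}^d\frac{m^a(1+\delta)^a}{(m)_a}\,\frac{\|\nabla^a\Phi(\mu)\|_2^2}{a!}.$$
The first ratio is at most $e^{d\delta+d^2/m}$. Finally, summing over multi-indices $\alpha$,
$$\sum_{a\ge1}\frac{\|\nabla^a\Phi(\mu)\|_2^2}{a!}=\sum_{\alpha\ne0}\frac{\{\partial^\alpha\Phi(\mu)\}^2}{\alpha!}=\mathbb E|\Phi(\mu+\zeta)-\Phi(\mu)|^2.\qquad∎$$

### B.4. Lemma 4 and its proof

**Lemma 4.** *In the setting of Section A.2, let $\pi=\{B_1,\dots,B_k\}$ be a partition of $U$. Uniformly in $f$ and $F$,*
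$$\int u_U^2\,dQ_\pi\le p^{-k+o(1)}.$$
*For $F=\emptyset$, the bound is $Cp^{-k}$.*

*Proof.* After the conditioning in Section A.2, $f$ is a symmetric function of the $N$ cover blocks and $v^2$ further columns. Arrange $kv$ of these further columns into blocks $z_1,\dots,z_k$. Average the remaining $v^2-kv$ columns over the standard Gaussian law. The result is a symmetric function of $N+k$ blocks, bounded by one. Let $h(z_1,\dots,z_k)$ be its expectation over the cover blocks.

The cover blocks are i.i.d. with law $\bar P=2^{-|E|}\sum_FP_F$. Let $\bar{\mathbb E}_i$ integrate $z_i$ against $\bar P$, and put $h^*=\prod_{i\le k}(\mathrm{Id}-\bar{\mathbb E}_i)h$. Under $\bar P^{\otimes(N+k)}$, this is one of the $\binom{N+k}k$ Hoeffding components of order $k$. These components are orthogonal and have equal norms. Therefore
$$\int(h^*)^2\,d\bar P^{\otimes k}\le\binom{N+k}k^{-1}\le Cp^{-k},\qquad|h^*|\le2^k.\tag{20}$$

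For $W\subseteq U$, form the block $z_i^W$ by keeping the columns of $x$ in $W\cap B_i$. Fill its other positions with fresh standard Gaussian columns. Since $f$ is symmetric in individual columns,
$$\bar f_W(x)=\mathbb E\{h(z_1^W,\dots,z_k^W)\mid x\}.$$

The difference $h-h^*$ is a sum of terms, each free of some $z_i$. The contribution of such a term does not depend on $W\cap B_i$, so it cancels in the alternating sum (17). Hence
$$u_U(x)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb E\{h^*(z_1^W,\dots,z_k^W)\mid x\}.$$
By Jensen's inequality, it suffices to bound $\mathbb E\{h^*(z_1^W,\dots,z_k^W)^2\}$ for each $W$, when $x\sim Q_\pi$.

Under $Q_\pi$ the blocks $z_i^W$ are independent. Let $F_i$ be the set of edges of $F$ inside $W\cap B_i$. With the matrices of part a), or when $F=\emptyset$, the block $z_i^W$ has law exactly $P_{F_i}$. Since $P_{F_i}\le2^{|E|}\bar P$, (20) gives the bound $Cp^{-k}$.

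With the matrices of part b), the row covariance of $z_i^W$ is $\Sigma_{F_i}+O(\rho^2)$. Standardize by $\Sigma_{F_i}$ and apply (16). Every fixed moment of the likelihood ratio with respect to $\bigotimes_iP_{F_i}$ is then $\exp\{O(n\rho^4)\}=O(1)$. Since $h^*$ is bounded, Hölder's inequality and (20) give the bound $C_\varepsilon p^{-k(1-\varepsilon)}$ for every $\varepsilon\in(0,1)$. ∎
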